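# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONTINUOUSLY DISCOUNTED OPTIMALITY EQUATION WITH COUNTABLE STATE SPACE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study a Markov decision process in continuous time with a countable state space $\mathbf S$. The action space $\mathbf A$ may be countable or, more generally, any measurable space whose points are measurable. While action $a$ is used in state $i$, a return accrues at the rate $r(i,a)$ and jumps to $j\ne i$ occur at the rate $q_{ij}(a)$. These are real numbers, measurable in $a$, and they form the vector $r(a)$ and the matrix $Q(a)$. Inequalities and suprema of vectors are taken coordinatewise, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector. Our only standing hypothesis on the rates is:

ASSUMPTION 1. $q_{ij}(a)\ge0$ for $j\neq i$, and $\sum_j q_{ij}(a)=0$.

Put $q_i(a)=-q_{ii}(a)$. The model is called *stable* if $\sup_a q_i(a)<\infty$ for each $i$. We do not assume stability.

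A policy $\pi$ assigns, measurably, a probability $\pi(da\mid h,t)$ on $\mathbf A$ to each history $h=(x_0,t_1,x_1,\dots,t_n,x_n)$ and each $t>t_n$, where $t_0=0$. The rate $\lambda(h,t)=\int q_{x_n}(a)\pi(da\mid h,t)$ must be integrable over bounded intervals. The next jump occurs at time $t$ and leads to $j\ne x_n$ with density

$$\exp\Big(-\int_{t_n}^t\lambda(h,u)\,du\Big)\int q_{x_nj}(a)\,\pi(da\mid h,t).\tag{1.1}$$

If the jump times accumulate, the process *explodes*, and nothing is earned afterwards.

We call $\pi$ *admissible* if, from every initial state, almost surely no state is entered infinitely often in a bounded time interval. This holds whenever the jump rate in each state is bounded by a locally integrable function of time alone, since the expected number of departures is then finite. Thus all Markov policies are admissible, and in a stable model all policies are. A *stationary* policy is a map $\varphi:\mathbf S\to\mathbf A$. Its return vector, rate matrix and minimal transition function are written $r(\varphi)$, $Q(\varphi)$ and $f_{ij}(t,\varphi)$.

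Fix a discount rate $\alpha>0$. To accommodate unbounded returns we also fix a *weight*, that is, a vector $W>0$ such that

$$\ell(i,a)=\alpha W_i-(Q(a)W)_i\quad\text{satisfies}\quad \inf_a\ell(i,a)>0,\qquad i\in\mathbf S.$$

A vector $x$ is *$W$-bounded* if $\sup_i|x_i|/W_i<\infty$. A return $r$ is *dominated* if $r\le C\ell$ for some constant $C>0$. The vector $W=e$ is always a weight, with $\ell=\alpha$. So is every $W>0$ with $Q(a)W\le cW$ for all $a$ and some $c<\alpha$.

Let $S_t$ be the state and $h_t$ the history at time $t$. For dominated $r$, set

$$\Psi(i,\pi)=E_i^\pi\int_0^\infty e^{-\alpha t}\int r(S_t,a)\,\pi(da\mid h_t,t)\,dt,\qquad g=\sup_{\pi\text{ admissible}}\Psi(\pi).\tag{1.2}$$

We shall see that $-\infty\le\Psi(\pi)\le CW$. The optimality equation is

$$\alpha x=\sup_a\{r(a)+Q(a)x\}.\tag{1.3}$$

For countable $\mathbf A$, bounded returns and $q_i(a)\le M$, Kakumanu [9, Theorem 3.3] proved that the optimal return over Markov policies is the unique bounded solution of (1.3). He also proved that $\varepsilon$-optimal stationary policies exist, and optimal ones when $\mathbf A$ is finite. Guo and Hernández-Lerma [7], Piunovskiy and Zhang [15], Blok and Spieksma [2], and Guo, Piunovskiy and Zhang [8] extended this theory to unbounded rates and returns. They work with stable models and a weight satisfying $Q(a)W\le cW$, possibly up to an additive constant, and impose a further drift condition. These hypotheses are sufficient but not necessary. The papers [8] and [15] also allow Borel state spaces, which we do not consider. For a single rate matrix the exact uniqueness criterion is due to Reuter [16], and its drift form to Spieksma [17].

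In this paper we determine exactly when Kakumanu's theorem holds. The answer consists of two conditions, each involving only stationary policies.

CONDITION (R). For each $i$, $\ m_i=\inf_\varphi\int_0^\infty e^{-\alpha t}f_{ii}(t,\varphi)\,dt>0$.

CONDITION (N). For each $\varphi$, the only $W$-bounded solution of $\alpha x=Q(\varphi)x$ is $x=0$.

Every stable model satisfies (R). For $W=e$, Condition (N) says that no stationary policy explodes.

Our main result, Theorem 3.4, shows that $g$ is the unique $W$-bounded solution of (1.3), for every dominated return with $W$-bounded $g$, if and only if (R) and (N) hold. It also shows that neither condition is needed for near optimality. In particular, for every return bounded above and every $\varepsilon>0$, some stationary policy is $\varepsilon$-optimal among admissible policies at all states, whatever the rates. In Section 4 we give an iterated drift condition equivalent to (N), and show that the iteration cannot be stopped at any fixed countable ordinal. We also give models covered by Theorem 3.4 but not by the earlier hypotheses.

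**2. Existence of nearly optimal stationary policies.** We first treat a model in discrete time. It has a countable state space, nonempty measurable action sets $\mathbf A_i$, rewards $\rho_i(a)\in[-\infty,\infty)$, and transition probabilities $p_{ij}(a)$ forming a matrix $P(a)$. The missing mass in a row is the probability of being killed. We assume that, for some vector $W>0$,

$$\sum_jp_{ij}(a)<1,\qquad \rho_i^+(a)+(P(a)W)_i\le W_i .\tag{2.1}$$

A *plan* $\sigma$ from $i$ is a process $(X_n,A_n)$, adapted to some filtration $(\mathcal F_n)$, with $X_0=i$, $A_n\in\mathbf A_{X_n}$ and $\Pr(X_{n+1}=j\mid\mathcal F_n)=p_{X_nj}(A_n)$. Functions of the process are zero after killing and at time $\infty$. The exit time of a set is the first time the process is alive and outside it. We abbreviate $\rho_{X_n}(A_n)$ to $\rho$ inside sums. By (2.1), for every stopping time $T$,

$$E\sum_{n\ge T}\rho^+\le E\,W(X_T)\le W_i.\tag{2.2}$$

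Hence the value $v(\sigma)=E\sum_n\rho$ is defined.

A plan is *transient* if almost surely it visits each state finitely often. A stationary policy $\varphi$ gives transient plans, because every visit to a given state kills the process with the same positive probability. We write $v(\varphi)$ for its vector of values. Let $v_i$ be the supremum of $v(\sigma)$ over transient plans from $i$.

Two elementary facts will be used repeatedly. Given $T<\infty$ and $X_T=j$, the continuation of a transient plan after a stopping time $T$ is a transient plan from $j$. Replacing these continuations by other transient plans again gives a transient plan.

The first lemma rests on a decomposition at one state, an idea used for randomized stationary policies by Feinberg and Rothblum [5].

LEMMA 2.1. *For each state $i$ and $\varepsilon>0$ there is an $a\in\mathbf A_i$ such that the model with $\mathbf A_i$ replaced by $\{a\}$ has value at least $v-\varepsilon e$.*

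PROOF. It suffices to find a transient plan from $i$ which uses a single action at $i$ and has value at least $\gamma=v_i-\varepsilon$. Indeed, any transient plan may switch to it on first reaching $i$, at a loss of at most $\varepsilon$. We may assume $v_i>-\infty$.

An *excursion* is a transient plan from $i$, stopped on its first return to $i$. Let $R$ denote its expected reward and $\kappa$ its probability of not returning. Take a transient $\sigma$ from $i$ with $v(\sigma)>\gamma$, and cut it at its successive visits to $i$. Let $\beta_k$ be the probability of a $k$th visit, and let $R_k,\kappa_k$ belong to the $k$th excursion, conditioned on that visit. Then $v(\sigma)=\sum\beta_kR_k$, and transience gives $\sum\beta_k\kappa_k=1$. So some excursion has $R>\gamma\kappa$.

Put $u_i=\gamma$. For $j\ne i$, let $u_j$ be the supremum, over transient plans from $j$, of the expected reward before reaching $i$ plus $\gamma$ times the probability of reaching $i$. For the excursion just found,

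$$\gamma<R+\gamma(1-\kappa)\le E\big[\rho_i(A_0)+(P(A_0)u)_i\big].$$

Hence $\rho_i(a)+(P(a)u)_i>\gamma$ for some $a$. Following $a$ by plans which nearly attain the $u_j$, we obtain an excursion with first action $a$ and $R>\gamma\kappa$. By (2.1), $\kappa>0$. Independent repetition of this excursion is therefore a transient plan, and its value is $R/\kappa>\gamma$. □

LEMMA 2.2. *If the state space is finite, or if $\rho\le0$, then for each $\varepsilon>0$ some stationary $\varphi$ has $v(\varphi)\ge v-\varepsilon e$.*

PROOF. Number the states $1,2,\dots$ and apply Lemma 2.1 to them in turn, with error $\varepsilon2^{-n}$ at state $n$. This defines $\varphi$ and settles the finite case.

Suppose $\rho\le0$. After $n$ steps, every remaining plan agrees with $\varphi$ until the exit time of $\{1,\dots,n\}$. So the expected reward of $\varphi$ from $i$ before that time is at least $v_i-\varepsilon$. Let $n\to\infty$ and use monotone convergence. □

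LEMMA 2.3. *Under (2.1), $v=\sup_\varphi v(\varphi)$.*

PROOF. Let $\sigma$ be a transient plan from $i$ with $v(\sigma)>-\infty$, and let $\varepsilon>0$. Apply Lemma 2.2 to the reward $-\rho^-$. Let $\psi$ be the resulting policy and $z\le0$ its value for that reward. Then $z\le\rho(\psi)+P(\psi)z$.

Let $F$ be a finite set containing $i$, with exit time $T$. Consider the model on $F$ in which the process is stopped at $T$ and receives $z(X_T)$. Its rewards are $\rho_k(a)+\sum_{j\notin F}p_{kj}(a)z_j$, so it satisfies (2.1). By the choice of $\psi$, the value of $\sigma$ in this model is

$$E\sum_{n<T}\rho+E\,z(X_T)\ \ge\ v(\sigma)-E\sum_{n\ge T}\rho^+-\varepsilon .$$

For large $F$ the right side exceeds $v(\sigma)-2\varepsilon$. Lemma 2.2 then gives a stationary $\chi$ on $F$ whose value $y$ has $y_i\ge v(\sigma)-3\varepsilon$. Put $y=z$ off $F$, so that $y=\rho(\chi)+P(\chi)y$ on $F$.

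Let $u=\max(y,z)$. Let $\varphi$ equal $\chi$ where $y>z$ and $\psi$ elsewhere. Then $u\le\rho(\varphi)+P(\varphi)u$, and so

$$u\le\sum_{n<N}P(\varphi)^n\rho(\varphi)+P(\varphi)^Nu^+ .$$

The last term tends to zero, since $u^+$ vanishes off $F$ and $\varphi$ is transient. Thus $v_i(\varphi)\ge v(\sigma)-3\varepsilon$. □

We pass from one initial state to all of them by the method of Ornstein [14], in the form used by Kiefer, Mayr, Shirmohammadi and Totzke [11]. Uniform approximation within the class of stationary policies was studied by Feinberg and Sonin [6].

THEOREM 2.4. *Under (2.1), for each $\varepsilon>0$ some stationary $\varphi$ has $v(\varphi)\ge v-\varepsilon W$.*

PROOF. By Lemma 2.2 we may take the state space to be $\{1,2,\dots\}$. Let $\varepsilon<1$ and $\delta_n=\varepsilon2^{-n-1}$. We define models $\mathcal M_n$ with shrinking action sets and values $v^n$, beginning with the given model $\mathcal M_1$.

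By Lemma 2.3, choose a stationary $\varphi_n$ in $\mathcal M_n$ with $v_n(\varphi_n)\ge v^n_n-\delta_n^2W_n$. The set

$$G_n=\{j: v_j(\varphi_n)\ge v_j^n-\delta_nW_j\}$$

contains $n$. Form $\mathcal M_{n+1}$ by allowing only $\varphi_n(j)$ at each $j\in G_n$. A transient plan of $\mathcal M_n$ becomes one of $\mathcal M_{n+1}$ if it switches to $\varphi_n$ on entering $G_n$. By (2.2), $v^{n+1}\ge v^n-\delta_nW$. Hence $v^k\ge v-\frac12\varepsilon W$ for all $k$.

Let $\varphi$ be the unique stationary policy allowed in every $\mathcal M_n$. It equals $\varphi_n$ on $G_n$.

Fix $n$ with $v_n>-\infty$. Start from $n$ under $\varphi_n$, and let $T$ be the exit time of $G_n$. At $T$ we can switch to plans which gain at least $\delta_nW(X_T)$ over $\varphi_n$. The total gain cannot exceed $\delta_n^2W_n$, so $E\,W(X_T)\le\delta_nW_n$.

For $k>n$, let $T_k$ be the exit time of $\{1,\dots,k-1\}$. Every plan of $\mathcal M_k$ from $n$ agrees with $\varphi$ until $T$, and also until $T_k$. Using the first fact and (2.2) for positive rewards, and the second for negative rewards, we get

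$$v_n-\tfrac12\varepsilon W_n\le v^k_n\le E^\varphi_n\sum\rho^++\delta_nW_n-E^\varphi_n\sum_{l<T_k}\rho^- .$$

Letting $k\to\infty$ gives $v_n(\varphi)\ge v_n-\varepsilon W_n$. □

We return to continuous time through the reduction of Feinberg [3], [4]. We give the argument because our rates need not be stable. Put

$$\tau_i(a)=\frac1{\alpha+q_i(a)},\qquad p_{ij}(a)=\tau_i(a)q_{ij}(a)\ \ (j\ne i),\qquad p_{ii}(a)=0,\qquad\rho_i(a)=\tau_i(a)r(i,a).\tag{2.3}$$

Then, coordinatewise,

$$x-P(a)x=\tau(a)\,[\alpha x-Q(a)x].\tag{2.4}$$

In particular, if $r\le C\ell$, then (2.1) holds with $CW$ in place of $W$.

THEOREM 2.5. *Let $r$ be dominated. Then $\Psi(\varphi)=v(\varphi)$ for stationary $\varphi$, and $g=v=\sup_\varphi\Psi(\varphi)$. For each $\varepsilon>0$ some stationary $\varphi$ has $\Psi(\varphi)\ge g-\varepsilon W$.*

PROOF. Given $\pi$, construct a plan as follows. After the history $h=(X_0,t_1,\dots,t_n,X_n)$, draw $(t_{n+1},A_n)$ from the probability law

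$$\exp\Big(-\int_{t_n}^t[\alpha+\lambda(h,u)]\,du\Big)\,[\alpha+q_{X_n}(a)]\,\pi(da\mid h,t)\,dt,\qquad t>t_n.$$

Then draw $X_{n+1}$ according to $p_{X_nj}(A_n)$.

A move to $j$ at time $t$ has density $e^{-\alpha(t-t_n)}$ times (1.1). So $(t_n,X_n)$ describes the process under $\pi$, killed at an independent exponential time of rate $\alpha$. If $\pi$ is admissible, the plan is therefore transient. Moreover,

$$E[\rho^\pm_{X_n}(A_n)\mid h]=\int_{t_n}^\infty\exp\Big(-\int_{t_n}^t[\alpha+\lambda(h,u)]\,du\Big)\int r^\pm(X_n,a)\,\pi(da\mid h,t)\,dt .$$

This is the expected amount of $r^\pm$ earned by the killed process in its current sojourn. Summing over $n$ shows that the plan has value $\Psi(i,\pi)$. Hence $g\le v$.

If $\pi=\varphi$ is stationary, then $A_n=\varphi(X_n)$, so $\Psi(\varphi)=v(\varphi)$. Theorem 2.4 gives the rest. □

Domination is no restriction beyond finiteness. Suppose the optimal return $U$ for $r^+$ is finite. Using $a$ until the first jump and then continuing nearly optimally gives $U\ge\tau(a)r^+(a)+P(a)U$. By (2.4), $W=U+e$ is then a weight with $\ell\ge r^++\alpha$.

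**3. Solutions of the optimality equation.** For stationary $\varphi$ the vectors $P(\varphi)^nW$ decrease to a limit $s(\varphi)\ge0$. By (2.4), the discounted return of $\varphi$ for the rate $\ell$ is

$$\sum_nP(\varphi)^n[W-P(\varphi)W]=W-s(\varphi).\tag{3.1}$$

LEMMA 3.1. *The vector $s(\varphi)$ solves $\alpha x=Q(\varphi)x$. Condition (N) holds if and only if $s(\varphi)=0$ for every $\varphi$.*

PROOF. By (2.4) the equation reads $x=P(\varphi)x$. Dominated convergence shows that $s(\varphi)$ solves it. Any solution with $|x|\le KW$ satisfies $|x|\le KP(\varphi)^nW$ for all $n$, and so $|x|\le Ks(\varphi)$. □

Suppose $Q(a)W\le cW$ with $0\le c<\alpha$. Consider the chain with jump rates $q_{ij}(\varphi)W_j/W_i$ and killing rate $c-(Q(\varphi)W)_i/W_i$. Let $\zeta$ be its explosion time, infinite if there is no explosion. After further killing at rate $\alpha-c$, its jump matrix is $(p_{ij}(\varphi)W_j/W_i)$. Hence $s_i(\varphi)/W_i=E_ie^{-(\alpha-c)\zeta}$, and (N) says that none of these chains explodes. The additional drift conditions in the literature secure this property; see [8, Lemma 3.3]. For $W=e$ and $c=0$ these are the original chains.

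The next two lemmas show that (R) gives existence of a solution and (N) gives uniqueness.

LEMMA 3.2. *Let $r$ be dominated. Then*

$$g=\sup_a\{\rho(a)+P(a)g\}.\tag{3.2}$$

*If $g$ is finite and $m_i>0$, then $g$ satisfies the $i$th equation of (1.3).*

PROOF. Taking action $a$ once and then following a policy from Theorem 2.5 gives $g\ge\rho(a)+P(a)g$. The reverse inequality in (3.2) follows from $g=\sup_\varphi\Psi(\varphi)$ and $\Psi(\varphi)=\rho(\varphi)+P(\varphi)\Psi(\varphi)$.

Let $g$ be finite. By (3.2) and (2.4),

$$D(j,a)=\alpha g_j-r(j,a)-(Q(a)g)_j\ge0 .$$

Choose $\varphi$ so that $d=g-\Psi(\varphi)$ lies between $0$ and $\varepsilon W$. Then $d=\tau(\varphi)D(\varphi)+P(\varphi)d$. Iteration shows that $d$ is at least the discounted return of $\varphi$ for the rate $D$. Counting only the time spent in $i$, we obtain

$$\varepsilon W_i\ge d_i\ge m_i\inf_aD(i,a).$$

Since $\varepsilon$ is arbitrary, the infimum is zero. □

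LEMMA 3.3. *Assume (N). Let $r$ be dominated and $x$ be $W$-bounded.*

(a) *If $\alpha x\ge\sup_a\{r(a)+Q(a)x\}$, then $x\ge g$.*

(b) *If $\alpha x\le\sup_a\{r(a)+Q(a)x\}$, then $x\le g$.*

PROOF. By Lemma 3.1, $P(\varphi)^nx\to0$ for every $\varphi$.

In (a), iteration of $x\ge\rho(\varphi)+P(\varphi)x$ gives $x\ge\Psi(\varphi)$ for every stationary $\varphi$. Theorem 2.5 then gives $x\ge g$.

In (b), choose $\varphi$ with $\alpha x\le r(\varphi)+Q(\varphi)x+\alpha\varepsilon e$. The same iteration gives $x\le\Psi(\varphi)+\varepsilon e\le g+\varepsilon e$. □

We can now prove the main result.

THEOREM 3.4. *Let Assumption 1 hold, let $W$ be a weight, and let $g$ be the optimal return over admissible policies.*

(i) *The following are equivalent.*

  (a) *Conditions (R) and (N) hold.*

  (b) *For every dominated $r$ with $W$-bounded $g$, the vector $g$ is the unique $W$-bounded solution of (1.3).*

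  (c) *For every $r$ with $|r|/\ell$ bounded, $g$ is the unique $W$-bounded solution of (1.3).*

  (d) *For every dominated $r$ with $W$-bounded $g$, equation (1.3) has exactly one $W$-bounded solution.*

(ii) *If (R) holds and (N) fails, then for every $r$ with $|r|/\ell$ bounded, (1.3) has a continuum of $W$-bounded solutions, one of which is $g$.*

(iii) *For every dominated $r$ and $\varepsilon>0$, some stationary $\varphi$ has $\Psi(\varphi)\ge g-\varepsilon W$. Under (N), some stationary $\varphi$ has $\Psi(\varphi)\ge g-\varepsilon e$. If (N) holds and $\mathbf A$ is finite, some stationary $\varphi$ has $\Psi(\varphi)=g$.*

PROOF. (i) Lemmas 3.2 and 3.3 show that (a) implies (b). Clearly (b) implies (d). It also implies (c), since $|r|\le C\ell$ gives $|g|\le CW$.

Suppose (N) fails, and let $x=s(\varphi)\ne0$. For $r=-\ell$, the vector $-W$ solves (1.3), whereas $g\ge-W+x$ by (3.1). So (c) fails. Next take

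$$r(i,a)=-[(Q(a)x)_i-\alpha x_i]^+ .$$

Then $r\le0$ and $r(\varphi)=0$, so $g=0$ and the zero vector solves (1.3). Also $r(a)+Q(a)x=\min\{Q(a)x,\alpha x\}$, which equals $\alpha x$ under $\varphi$. Thus $x$ is a second solution, and (d) fails.

Suppose (N) holds but $m_i=0$ for some $i$, and take $r=-e_i$. Under a stationary policy, the expected discounted time in $i$ is largest when the process starts at $i$. Hence $g=0$. By Lemma 3.3 the only possible $W$-bounded solution is $0$, and for it the $i$th equation reads $0=-1$. So both (c) and (d) fail.

(ii) For real $K$, let $g^K$ be the optimal return for the rate $r-K\ell$. It is $W$-bounded, and by Lemma 3.2 it solves (1.3) for that rate. By the definition of $\ell$, the vector $x^K=g^K+KW$ solves (1.3) for $r$. Theorem 2.5 and (3.1) give

$$x^K=\sup_\varphi\{\Psi(\varphi)+Ks(\varphi)\}.$$

Each coordinate is continuous in $K$, and $x^0=g$. If $s_i(\varphi)>0$ for some $\varphi$, then $x^K_i\to\infty$ as $K\to\infty$. So $x_i^K$ takes a continuum of values.

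(iii) The first assertion is in Theorem 2.5. Assume (N) and $r\le C\ell$. By (3.1), every stationary $\varphi$ has return $\Psi(\varphi)-CW$ for the nonpositive rate $r-C\ell$. Lemma 2.2, applied to that rate, gives a $\varphi$ with $\Psi(\varphi)\ge\Psi(\psi)-\varepsilon e$ for all stationary $\psi$. Hence $\Psi(\varphi)\ge g-\varepsilon e$.

If $\mathbf A$ is finite, let $\varphi$ attain the maximum in (3.2). Since $g\le CW$,

$$g\le\sum_{n<N}P(\varphi)^n\rho(\varphi)+CP(\varphi)^NW,$$

and the right side tends to $\Psi(\varphi)$. □

In a stable model $m_i\ge1/(\alpha+\sup_aq_i(a))>0$. Taking $W=e$ gives the following.

COROLLARY 3.5. *Let the model be stable and let $r$ be bounded. If no stationary policy explodes, $g$ is the unique bounded solution of (1.3). Otherwise (1.3) has a continuum of bounded solutions.*

For a particular dominated return with finite $g$, the hypothesis $m_i>0$ in Lemma 3.2 may be replaced by $r(i,a)/q_i(a)\to-\infty$ as $q_i(a)\to\infty$. Indeed, $P(a)g\le CW$, so a maximizing sequence in the $i$th equation of (3.2) then has bounded rates, and $D(i,a)\to0$ along it. This covers an unrestricted service rate bought at quadratic cost, a kind of control excluded in [15, Remark 6] for lack of stability.

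**4. Further results on the two conditions.** We first show that (R) often amounts to stability.

THEOREM 4.1. *Suppose $L=\sup_{j\ne i}\inf_aq_{ji}(a)<\infty$. Then $m_i>0$ if and only if $\sup_aq_i(a)<\infty$.*

PROOF. Only necessity remains. Given $a$, choose $\varphi$ with $\varphi(i)=a$ and $q_{ji}(\varphi(j))\le L+1$ for $j\ne i$. In the model (2.3), the expected number of visits to $i$ starting from $i$ is

$$[\alpha+q_i(a)]\int_0^\infty e^{-\alpha t}f_{ii}(t,\varphi)\,dt=1+\int_0^\infty e^{-\alpha t}\sum_{j\ne i}f_{ij}(t,\varphi)q_{ji}(\varphi(j))\,dt\le1+\frac{L+1}\alpha .$$

Thus $m_i[\alpha+q_i(a)]$ is bounded in $a$. □

For finite $\mathbf S$, Kakumanu's bound on the rates is therefore necessary for his theorem. For infinite $\mathbf S$, neither stability nor the usual drift function is necessary. In both examples below, $\mathbf S=\{0,1,\dots\}$, $\mathbf A=\{1,2,\dots\}$ and $W=e$.

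EXAMPLE 1. Action $n$ moves state $0$ to $n$ at rate $n$, and each state $j\ge1$ moves to $0$ at rate $j$. The model is not stable. But

$$m_0=\inf_n\frac{\alpha+n}{\alpha(\alpha+2n)}=\frac1{2\alpha},$$

and a stationary policy visits at most three states. So (R) and (N) hold.

This example also shows that admissibility cannot be dropped. The policy which uses action $2^k$ on its $k$th visit to $0$ explodes. For $r=-1$ it beats every stationary policy by a fixed amount.

EXAMPLE 2. Action $n$ moves state $0$ to $n$ at rate $1$, and each state $j\ge1$ moves to $j-1$ at rate $j$. The model is stable, and a stationary policy visits finitely many states. So (R) and (N) hold.

However, every $V\ge0$ with $Q(a)V\le cV+be$ for all $a$ is bounded, since $V_n\le(1+c)V_0+b$. As the rates are unbounded, the drift conditions of [7], [8] and [15] fail.

We now give a drift condition which is equivalent to (N). Say that $B\subset\mathbf S$ *reduces to* a family of sets if there is a $\theta\in[0,1)$ with the following property. For each $i\in B$ there is a vector $w\ge0$ such that

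$$(Q(a)w)_j\le\alpha w_j\quad(j\in B,\ a\in\mathbf A),\qquad w_i\le\theta W_i,\tag{4.1}$$

and $\{j\in B:w_j<W_j\}$ is contained in the union of a finite set and one member of the family.

Let $\mathcal D_0=\{\emptyset\}$. For each countable ordinal $\xi>0$, let $\mathcal D_\xi$ consist of the sets which reduce to $\bigcup_{\eta<\xi}\mathcal D_\eta$. Let $\mathcal D$ be the union of all the $\mathcal D_\xi$.

Since $\mathbf S$ is countable, every set which reduces to $\mathcal D$ belongs to $\mathcal D$. Taking $w=0$ shows that $\mathcal D$ is closed under passing to subsets and under adding finitely many states. Kakumanu's bound gives $\mathbf S\in\mathcal D_1$, with $W=e$, $\theta=M/(M+\alpha)$ and $w=e-(1-\theta)e_i$.

The second part of the next theorem uses the construction of Mertens, Samuel-Cahn and Zamir [13]. Compare [17] for one rate matrix, and Majumdar and Sathiyanarayana [12] for probabilistic programs with finite branching.

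THEOREM 4.2. (i) *Condition (N) holds if and only if $\mathbf S\in\mathcal D$.*

(ii) *If $\mathbf A$ is finite, (N) holds if and only if there is a single vector $w\ge0$ such that $Q(a)w\le\alpha w$ for all $a$ and $\{j:w_j<KW_j\}$ is finite for every $K$.*

PROOF. We use the discrete model with $\tilde p_{ij}(a)=p_{ij}(a)W_j/W_i$, whose rows sum to less than $1$. By Lemma 3.1, (N) says that in this model every stationary policy is almost surely killed. By (2.4), the first inequality in (4.1) says that $y=w/W$ satisfies $\tilde P(a)y\le y$ on $B$ for all $a$. We call such a vector $y\ge0$ *excessive on $B$*.

(i) *Sufficiency.* Fix $\varphi$ and $B\in\mathcal D_\xi$. Let $b_i$ be the probability of staying alive in $B$ forever, starting from $i$. We show $b=0$ by induction on $\xi$.

Take $i\in B$ and the corresponding $y$. Finite sets are visited finitely often. So, by the induction hypothesis and the Markov property, the chain almost surely does not stay forever in $\{j\in B:y_j<1\}$. By the supermartingale inequality, it reaches $\{j\in B:y_j\ge1\}$ before leaving $B$ with probability at most $y_i\le\theta$. Hence $b_i\le\theta\sup_jb_j$, and $b=0$. Taking $B=\mathbf S$ gives (N).

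*Necessity.* Finite sets belong to $\mathcal D$, so let $\mathbf S=\{1,2,\dots\}$ and $B_n=\{j:j>n\}$ for $n\ge0$. For $i\in B_n$ define

$$u^n_i=\inf\big\{y_i:\ y\text{ is excessive on }B_n,\ \{j\in B_n:y_j<1\}\in\mathcal D\big\},$$

and put $u^n=0$ off $B_n$. Since $y=e$ qualifies, $0\le u^n\le e$.

Start from $x=u^{n+1}$ and iterate the map which replaces $x$ by $\max\{u^{n+1},\sup_a\tilde P(a)x\}$ on $B_n$ and by $0$ elsewhere. The iterates increase to a vector $z^n\ge u^{n+1}$ which is excessive on $B_n$. We claim that

$$u^n\le z^n.\tag{4.2}$$

Let $0<\theta<1$ and $B=\{j\in B_{n+1}:z^n_j<\theta\}$. Each $i\in B$ has $u_i^{n+1}<\theta$, so $B$ reduces to $\mathcal D$. The set $\{j\in B_n:z^n_j/\theta<1\}$ is contained in $B\cup\{n+1\}$, and so belongs to $\mathcal D$. Therefore $u^n\le z^n/\theta$. Letting $\theta\to1$ proves (4.2).

Suppose $\mathbf S\notin\mathcal D$. Then $u^0_i>\frac12$ for some $i$, since otherwise $\mathbf S$ would reduce to $\mathcal D$ with $\theta=\frac34$. We build a plan from $i$ in stages $n=0,1,\dots$. Stage $n$ *succeeds* if the process stays alive in $B_n$ and ends in $B_{n+1}$.

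By (4.2) and backward induction on the iterates defining $z^n$, from each $j\in B_n$ there is a stage of bounded length whose final state $Y$ satisfies

$$E[u^{n+1}(Y);\text{ success}]\ge u^n_j-2^{-n-3}.$$

Use these stages in succession, and follow a fixed stationary policy after any failure. Summing the errors shows that all stages succeed with probability at least $\frac12-\frac14$. On that event the process eventually stays in each $B_n$, so it makes infinitely many steps and visits each state finitely often.

The plan is thus transient, and it is killed with probability at most $\frac34$. Apply Lemma 2.2 to the reward $-(1-\sum_j\tilde p_{ij}(a))$, whose total expectation is minus the probability of being killed. We obtain a stationary policy which is killed with probability less than $1$. So (N) fails.

(ii) If $w$ exists, then the vectors $w/K$, with $K$ large, show that $\mathbf S\in\mathcal D_1$.

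Conversely, assume (N). We may again take $\mathbf S=\{1,2,\dots\}$. Let $y^n$ be the supremum over plans of the probability of reaching $B_n$. Then $y^n=1$ on $B_n$ and $y^n=\max_a\tilde P(a)y^n$ off $B_n$, so $y^n$ is excessive on $\mathbf S$.

The $y^n$ decrease to a vector $y$. Since $\mathbf A$ is finite, dominated convergence gives $y=\max_a\tilde P(a)y=\tilde P(\varphi)y$ for some $\varphi$. By (N), $y=0$. Choose $n_1<n_2<\cdots$ with $y_j^{n_k}\le2^{-k}$ for $j\le k$, and put $w_j=W_j\sum_ky_j^{n_k}$. This vector is finite, satisfies $Q(a)w\le\alpha w$, and is at least $kW$ on $B_{n_k}$. □

For countable $\mathbf A$ the iteration cannot be dispensed with. The argument is modelled on the need for ordinals under countable nondeterminism; see Apt and Plotkin [1]. We use the classical fact that the well-founded trees on the natural numbers do not form an analytic subset of the Polish space of all such trees [10, Sections 27.A and 32.B].

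THEOREM 4.3. *Let $W=e$. For every countable ordinal $\xi$ there is a stable model with countable $\mathbf S$ and $\mathbf A$ which satisfies (N) but has $\mathbf S\notin\mathcal D_\xi$.*

PROOF. Let $\mathbf A$ be the natural numbers and $\mathbf S$ the set of finite sequences from $\mathbf A$. Given a tree $\mathcal T\subset\mathbf S$, let action $a$ move a sequence $x$ of length $n$ to its extension $xa$ at rate $2^n$ if $xa\in\mathcal T$. All other jump rates are zero. This model is stable.

If $\mathcal T$ has an infinite branch, the stationary policy following it explodes. Otherwise every path makes finitely many jumps. So (N) holds exactly when $\mathcal T$ is well-founded.

The set of pairs $(\mathcal T,B)$ with $B\in\mathcal D_\xi$ is analytic, by induction on $\xi$. Indeed, $\theta$ may be taken rational. The definition then builds this set from Borel sets and the sets of lower index by countable unions, countable intersections and projections.

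Suppose every well-founded $\mathcal T$ gave $\mathbf S\in\mathcal D_\xi$. By Theorem 4.2, the well-founded trees would be exactly those with $\mathbf S\in\mathcal D_\xi$. They would then form an analytic set, a contradiction. □
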